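\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\gopt}{\gamma_{\mathrm{opt}}}
\newcommand{\gout}{\gamma_{\mathrm{out}}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{On the Bottleneck Bound in H-infinity Control\\ of Passive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A least-squares problem at a single frequency gives a lower bound $\gamma_b$ on the H-infinity performance of $\dot x=Ax+Bu+w$ with cost $\|x\|^2+\|u\|^2$. Bergeling, Pates and Rantzer identified systems that attain this bound. We determine how far from it a system can be. If the system is passive in the sense that $A+A^T\preceq0$, then the optimal gain is at most $2\gamma_b$, for every $B$ and in every dimension. With an information delay $h$, negative for preview, it is at most $\max\{\gamma_b,2\gamma_b+2h/\pi\}$. With noisy output feedback and $h\ge0$, it is at most $2(\gamma_b+\gamma_c+h/\pi)$, where $\gamma_c$ is the corresponding bound for the sensors. All three estimates are best possible, and they are special cases of exact worst-case formulas in terms of the logarithmic norm of $A$. Under the same passivity assumption, we also give an explicit control law with gain at most $64\gamma_b$. On any network, it needs only local and delayed information.
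\end{abstract}

\section{Introduction}

The optimal value of an $H_\infty$ control problem is normally found by bisection over Riccati equations \cite{dgkf,zdg}. The resulting number says little about what limits performance. For a large network, one would like to know how the value depends on the size of the network, on the placement of actuators and sensors, and on communication delays.

Bergeling, Pates and Rantzer \cite{bpr} approach this question through a relaxation. For the system $\dot x=Ax+Bu+w$, no controller can make the gain from $w$ to $(x,u)$ smaller than
\begin{equation}\label{gb}
\gamma_b=\sup_{\omega\in\mathbb R}\left\|\left((j\omega I-A)(j\omega I-A)^*+BB^T\right)^{-1}\right\|^{\frac12}.
\end{equation}
A maximizing frequency is called a bottleneck frequency, and we call $\gamma_b$ the bottleneck bound. When $A$ is symmetric and Hurwitz, it is attained by the closed-form law $u=B^TA^{-1}x$ \cite{lr}. Further cases of equality are given in \cite{bpr}. Related closed-form solutions are known for relaxation systems and for some electrical networks \cite{relax,pates}, and nearly symmetric matrices are treated in \cite{vladu}.

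The relaxation discards both causality and stability. Outside such special classes it has therefore come with no guarantee of accuracy, and even for stable systems of order two it can be wrong by an arbitrary factor. The theory of preview control computes the cost of causality for one plant at a time \cite{kojima,tadmor,liu}. Resolvent conditions for contraction semigroups do give general upper bounds \cite{chill}, but of order $\gamma_b^2$ and with constants that depend on $B$.

We show that passivity alone makes the bottleneck bound accurate. If $A+A^T\preceq0$, then the optimal gain satisfies
\[
\gamma_b\le\gopt\le2\gamma_b,
\]
and the factor $2$ cannot be reduced. No symmetry or damping is required, and $B$ is arbitrary. The class includes electrical and mechanical networks in energy coordinates, as well as transportation networks with balanced flows. We also find the exact worst case under delay, preview and noisy output feedback. All of these results have one interpretation: a bottleneck of size $\gamma_b$ is never more harmful than a dead time of length $\pi\gamma_b$, and dead times add.

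As an illustration, take a chain of $n$ buffers that is actuated at its upstream end,
\begin{equation}\label{chain}
\dot x_1=-x_1+u+w_1,\qquad \dot x_i=x_{i-1}-x_i+w_i,\quad i=2,\dots,n.
\end{equation}
The bottleneck is at $\omega=0$, and $\gamma_b\sim n/\pi$. The closed-form law of \cite{bpr} stabilizes the chain, but its gain grows at least as $n^2$. The optimal gain is asymptotic to $2n/\pi$, so even this simple network exhibits the full factor $2$.

The results concern finite-dimensional linear plants. As in the basic problem of \cite{bpr}, the disturbance enters every state and the whole state is penalized. Passivity must hold in the same norm that defines the cost. The main idea of the proof is to pass to an adjoint inequality on a half-line and freeze the direction of a test trajectory. What remains is a scalar problem, which can be compared with a pure transport process.

\subsection{Outline}
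Section~\ref{sec:main} states and proves the worst-case formula. Section~\ref{sec:cases} treats static feedback, output feedback and distributed control. The role of the assumptions is examined in Section~\ref{sec:scope}, and Section~\ref{sec:comp} relates the results to earlier work.

\subsection{Notation and preliminaries}
The Euclidean norm is written $|\cdot|$, and $\|\cdot\|$ denotes the spectral norm or the $L_2$ norm. For $h\in\mathbb R$, let $h_+=\max\{h,0\}$ and $h_-=\max\{-h,0\}$. The Sobolev space of functions $p:(-\infty,0]\to\mathbb C^n$ with $p,\dot p\in L_2$ is denoted $\mathcal H$. Signals in a control system are real, are locally square integrable on $\mathbb R$, and vanish at all sufficiently negative times. Transfer functions need not be rational.

Two published results will be used. The first is Leech's theorem \cite{leech}, in its half-plane form. Let $G_1,G_2\in H_\infty$ be matrix functions with equally many rows, and let $\mathcal T_1,\mathcal T_2$ be the causal operators that they define on $L_2[0,\infty)$. If $\|\mathcal T_2^*\eta\|\le\gamma\|\mathcal T_1^*\eta\|$ for all $\eta$, then $G_1\Phi=G_2$ for some $\Phi\in H_\infty$ with $\|\Phi\|_\infty\le\gamma$.

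The second is a standard fact on Riccati equations \cite[Ch.~13]{zdg}. If $Q=Q^T$ and the matrix
\begin{equation}\label{ham}
\begin{bmatrix}A^T&I\\Q&-A\end{bmatrix}
\end{equation}
has no imaginary eigenvalue, then $AR+RA^T+R^2=Q$ has a real symmetric solution for which $-(A^T+R)$ is Hurwitz.

\section{The worst case for a given bottleneck}\label{sec:main}

Consider
\begin{equation}\label{sys}
\dot x=Ax+Bu+w,
\end{equation}
where $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. A \emph{law with delay} $h\in\mathbb R$ is a map $w\mapsto u$ such that disturbances that agree up to time $t$ produce inputs that agree up to time $t+h$. The map may be nonlinear and time-varying, and $h<0$ means preview. Its \emph{gain} is the least $\gamma$ such that
\[
\|x\|^2+\|u\|^2\le\gamma^2\|w\|^2\qquad\text{for all signals }w\in L_2.
\]
Let $\gopt(h)$ be the infimum of the gain over all laws with delay $h$. For $h\ge0$, measuring $w$ is equivalent to measuring $x$, because $w=\dot x-Ax-Bu$. Define
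\[
F(\omega)=\begin{bmatrix}j\omega I-A&-B\end{bmatrix},\qquad G(\omega)=F(\omega)F(\omega)^*.
\]
The Fourier transform of $z=(x,u)$ satisfies $F\hat z=\hat w$, so $|\hat z|^2\ge\hat w^*G^{-1}\hat w$. This is the argument of \cite{bpr}, and it gives $\gopt(h)\ge\gamma_b$ for every $h$. We set $\gamma_b=\infty$ if some $G(\omega)$ is singular.

For $\alpha\in\mathbb R$ and $\beta>0$, let $\mathcal S(\alpha,\beta)$ be the class of pairs $(A,B)$, of all dimensions, with
\[
A+A^T\preceq2\alpha I,\qquad\gamma_b\le\beta.
\]
For $L>0$, let $V_\alpha(L)$ be the $L_2[0,L]$-gain from $\eta$ to $\zeta$ of the uncontrolled scalar system
\begin{equation}\label{scalar}
\dot\zeta=\alpha\zeta+\eta,\qquad\zeta(0)=0,
\end{equation}
and put $V_\alpha(L)=0$ for $L\le0$. In particular, $V_0(L)=2L/\pi$ for $L\ge0$.

\begin{theo}\label{th:main}
Let $|\alpha|\beta<1$ and $T=\pi/\sqrt{\beta^{-2}-\alpha^2}$. For every $h\in\mathbb R$,
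\[
\sup_{(A,B)\in\mathcal S(\alpha,\beta)}\gopt(h)=\max\{\beta,\,V_\alpha(T+h)\}.
\]
Every pair in the class admits a linear time-invariant law with delay $h$ whose gain is at most this value. The supremum is unchanged if $A-\alpha I$ is required to be skew-symmetric.
\end{theo}

The choice $\alpha=0$, $\beta=\gamma_b$ gives the following.

\begin{coro}\label{cor:passive}
If $A+A^T\preceq0$ and $\gamma_b<\infty$, then
\[
\gamma_b\le\gopt(h)\le\max\Big\{\gamma_b,\ 2\gamma_b+\frac{2h}\pi\Big\}.
\]
In particular $\gopt(0)\le2\gamma_b$, and a preview of length $\pi\gamma_b/2$ attains $\gamma_b$ exactly. Neither of the constants $2$ and $\pi/2$ can be reduced.
\end{coro}

\begin{remark}
The quantity $1/\gamma_b$ is the least value of the smallest singular value of $F(\omega)$, that is, the margin in the Hautus test on the imaginary axis. For passive systems, this margin thus determines the achievable performance within a factor $2$.
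\end{remark}

Before the proof, we verify the claims made about the buffer chain.

\begin{example}\label{ex:chain}
System \eqref{chain} satisfies $A+A^T\prec0$. The matrix $G(\omega)$ is tridiagonal, with diagonal entries $2+\omega^2$ and off-diagonal entries of modulus $\sqrt{1+\omega^2}$. Its least eigenvalue $2+\omega^2-2\sqrt{1+\omega^2}\cos\frac\pi{n+1}$ is minimal at $\omega=0$. Hence
\[
\gamma_b=\Big(2\sin\frac\pi{2n+2}\Big)^{-1}\sim\frac n\pi.
\]
To bound $\gopt(0)$ from below, fix $0<\lambda<1$ and a nonzero smooth $\psi$ with compact support in $(0,1-\lambda)$. Put
\[
q_i(t)=\cos\Big(\frac{\pi t}{2\lambda n}\Big)\psi\Big(\frac{i-t}n\Big)\quad\text{for }0\le t\le\lambda n,
\]
and $q(t)=0$ afterwards. For large $n$ we have $B^Tq=0$ and, on $[0,\lambda n]$,
\[
(\dot q+A^Tq)_i=-\frac\pi{2\lambda n}\sin\Big(\frac{\pi t}{2\lambda n}\Big)\psi\Big(\frac{i-t}n\Big)+O(n^{-2}).
\]
Lemma~\ref{lem:dual} below, with $p(t)=q(-t)$, gives $\liminf\gopt(0)/n\ge2\lambda/\pi$. Together with Corollary~\ref{cor:passive}, this shows that $\gopt(0)/\gamma_b\to2$.

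The closed-form law of \cite{bpr} is $u=B^TA^{-T}x=-\sum_ix_i$. Its closed-loop poles are the nonzero roots of $(s+1)^{n+1}=1$. They are stable, but one lies within $2\pi^2/(n+1)^2$ of the imaginary axis. The gain is therefore at least $(n+1)^2/(2\pi^2)$.
\end{example}

The proof of Theorem~\ref{th:main} rests on two lemmas. The first restates the control problem as an inequality on a half-line. It includes a disturbance matrix, which will be needed for output feedback.

\begin{lem}\label{lem:dual}
The system $\dot x=Ax+Bu+Hw$ admits a law with delay $h$ and gain at most $1/\mu$ if and only if every $p\in\mathcal H$ satisfies
\begin{equation}\label{dual}
\int_{-\infty}^0|\dot p-A^Tp|^2dt+\int_{-\infty}^{-h_+}|B^Tp|^2dt-\mu^2\int_{-\infty}^{-h_-}|H^Tp|^2dt\ge0.
\end{equation}
In that case the law can be chosen linear and time-invariant.
\end{lem}

\begin{proof}
Assume \eqref{dual}, and take
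\[
G_1=\frac{\begin{bmatrix}sI-A&-e^{-sh_+}B\end{bmatrix}}{s+1},\qquad G_2=\frac{e^{-sh_-}H}{s+1}.
\]
Given $\eta\in L_2[0,\infty)$, let $q(t)=\int_t^\infty e^{t-t'}\eta(t')\,dt'$. Then
\[
\mathcal T_1^*\eta=-\big(\dot q+A^Tq,\ B^Tq(\cdot+h_+)\big),\qquad\mathcal T_2^*\eta=H^Tq(\cdot+h_-).
\]
Thus \eqref{dual}, with $p(t)=q(-t)$, is the hypothesis of Leech's theorem for $\gamma=1/\mu$. We obtain $\Phi=(\Phi_1,\Phi_2)\in H_\infty$ with $\|\Phi\|_\infty\le1/\mu$ and
\begin{equation}\label{leech}
(sI-A)\Phi_1-e^{-sh_+}B\Phi_2=e^{-sh_-}H.
\end{equation}
Averaging $\Phi(s)$ with $\overline{\Phi(\bar s)}$ makes it real. The law $\hat u=e^{-sh}\Phi_2\hat w$ has delay $h$ and gives $\hat x=e^{sh_-}\Phi_1\hat w$, so its gain is at most $1/\mu$.

For the converse it suffices to consider real $p$. Let $q(t)=p(-t)$, and take $w=H^Tq$ on $[h_-,\infty)$ and $w=0$ earlier. A law with finite gain maps $0$ to $0$. Hence $u=0$ before time $h_+$, and $x(0)=0$. Integrating $\frac d{dt}q^Tx$ gives
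\[
\|w\|^2=-\int_0^\infty(\dot q+A^Tq)^Tx\,dt-\int_{h_+}^\infty(B^Tq)^Tu\,dt.
\]
The Cauchy--Schwarz inequality and the gain bound yield \eqref{dual}.
\end{proof}

We next collect some facts on \eqref{scalar}. For $\mu>0$, put $\nu^2=\mu^2-\alpha^2$, which may be negative, and define
\begin{gather*}
P_\mu(r)=r^2+2\alpha r+\mu^2,\\
\sn_\mu(t)=\frac{\sin\nu t}\nu=t\prod_{k\ge1}\Big(1-\frac{\nu^2t^2}{k^2\pi^2}\Big),\qquad
\rho_\mu=\frac{\sn_\mu'}{\sn_\mu}-\alpha.
\end{gather*}
Up to the first positive zero of $\sn_\mu$,
\begin{equation}\label{rho}
\dot\rho_\mu=-P_\mu(\rho_\mu)=-\sn_\mu^{-2},\qquad\rho_\mu(0^+)=+\infty.
\end{equation}
Let $\theta_\mu\in(0,\infty]$ be the first zero of $\rho_\mu$. When finite, it equals $\int_0^\infty dr/P_\mu(r)$ and is strictly decreasing in $\mu$.

The number $V_\alpha(L)^{-2}$ is the minimum of $\int_0^L(\dot\zeta-\alpha\zeta)^2dt/\int_0^L\zeta^2dt$ subject to $\zeta(0)=0$. If this minimum is $\mu^2$, then $\sn_\mu$ is a minimizer. It is positive on $(0,L]$ and satisfies the natural boundary condition $\dot\zeta(L)=\alpha\zeta(L)$. Consequently
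\begin{equation}\label{theta}
\theta_\mu=L\qquad\text{when }\mu=1/V_\alpha(L).
\end{equation}
Put $\mu_0=1/\beta$. Then $\rho_{\mu_0}$ is a decreasing bijection from $(0,T)$ onto $\mathbb R$, so $\theta_{\mu_0}<T$. The product formula and its logarithmic derivative show that
\begin{equation}\label{mono}
\sn_\mu\ge\sn_{\mu_0}>0\quad\text{and}\quad\rho_\mu\ge\rho_{\mu_0}\quad\text{on }(0,T),\qquad\text{if }\mu\le\mu_0.
\end{equation}

\begin{lem}\label{lem:key}
Let $(A,B)\in\mathcal S(\alpha,\beta)$ with $|\alpha|\beta<1$. Suppose that $0<\mu\le\mu_0$ and $T+h\le\theta_\mu$. Denote the left-hand side of \eqref{dual}, with $H=I$, by $J(p)$. Then $J(p)\ge0$ for every $p\in\mathcal H$. If $h\ge0$, then
\[
J(p)\ge\rho_\mu(T+h)\,|p(0)|^2.
\]
\end{lem}

\begin{proof}
\emph{Step 1: reduction to a scalar problem.}
By density, we may assume that $p$ vanishes before some time $-\ell<-|h|$, and that $p(t)=(t+\ell)q(t)$ on $[-\ell,0]$ for a polynomial $q$. The range of $q$ has measure zero in $\mathbb C^n$. After adding an arbitrarily small constant, we may therefore assume that $q$ has no zero on $[-\ell,0]$. Define the smooth functions
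\[
e=\frac q{|q|},\qquad g=|p|,\qquad a=\re(e^*Ae),\qquad W=|\dot e-A^Te|^2-a^2+|B^Te|^2.
\]
Then $p=ge$ and $a\le\alpha$. Since $\re\, e^*(\dot e-A^Te)=-a$, we have $|\dot e-A^Te|^2\ge a^2$. It follows that $W\ge0$, that $|\dot p-A^Tp|^2\ge(\dot g-ag)^2$, and that
\begin{equation}\label{polar}
\Big|\frac d{dt}(\psi e)-A^T\psi e\Big|^2+|B^T\psi e|^2=(\dot\psi-a\psi)^2+W\psi^2
\end{equation}
for every real scalar function $\psi$.

For every nonzero $\tilde p\in H^1(\mathbb R)$ with compact support, Plancherel's theorem gives
\begin{equation}\label{line}
\int_{\mathbb R}\Big(|\dot{\tilde p}-A^T\tilde p|^2+|B^T\tilde p|^2-\mu_0^2|\tilde p|^2\Big)dt>0.
\end{equation}
Indeed, $G(\omega)\succeq\mu_0^2I$ for all $\omega$, with strict inequality for large $|\omega|$, and the Fourier transform of $\tilde p$ is entire.

Now solve
\[
\dot\psi=a\psi+k,\qquad\dot k=-ak+(W-\mu_0^2)\psi,\qquad\psi(-\ell)=0,\quad k(-\ell)=1.
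\]
Then $\frac d{dt}(k\psi)=(\dot\psi-a\psi)^2+(W-\mu_0^2)\psi^2$. If $\psi$ vanished at some $t'\in(-\ell,0]$, the function equal to $\psi e$ on $[-\ell,t']$ and zero elsewhere would violate \eqref{line}, by \eqref{polar}. Thus $r=k/\psi$ is finite on $(-\ell,0]$, and $r=O((t+\ell)^{-1})$ at the left endpoint. With the notation $\mathcal R\sigma=\dot\sigma+2a\sigma+\sigma^2$, it satisfies
\begin{equation}\label{ric}
\mathcal Rr=W-\mu_0^2.
\end{equation}
We will also use that every locally Lipschitz $\sigma$ satisfies, by completion of squares,
\begin{equation}\label{square}
\frac d{dt}(\sigma g^2)\le(\dot g-ag)^2+(\mathcal R\sigma)g^2.
\end{equation}

\emph{Step 2: a comparison function.}
We construct a continuous and piecewise smooth $f:\mathbb R\to\mathbb R$ such that
\begin{equation}\label{f}
0\le f'(r)\le1,\qquad f(r)\ge rf'(r),\qquad f'(r)P_{\mu_0}(r)\ge P_\mu(f(r)).
\end{equation}
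Start from $f=\rho_\mu\circ\rho_{\mu_0}^{-1}$. By \eqref{rho} and \eqref{mono}, we have $0<f'\le1$ and $f(r)\ge r$, and the third relation holds with equality. The second relation holds wherever $f\ge0$, because $rf'\le\max\{r,0\}$.

If $\theta_\mu\ge T$, then $f\ge\rho_\mu(T)\ge0$ everywhere and the construction is complete. If $\theta_\mu<T$, put $c_0=-\rho_{\mu_0}(\theta_\mu)\ge0$, so that $f(-c_0)=0$, and redefine $f(r)=r+c_0$ for $r<-c_0$. The first two relations are then clear for such $r$. For the third, note that $P_{\mu_0}(r)-P_\mu(r+c_0)$ is affine in $r$ with slope $-2c_0\le0$. It is nonnegative at $r=-c_0$, since $P_{\mu_0}>0$ and the right derivative of $f$ there is $P_\mu(0)/P_{\mu_0}(-c_0)\le1$.

Take $\sigma(t)=f(r(t))$. By \eqref{ric} and \eqref{f}, almost everywhere,
\[
\mathcal R\sigma+\mu^2=f'W-\big[f'P_{\mu_0}(r)-P_\mu(f)\big]-2(\alpha-a)(f-rf')\le W.
\]
At the corner of $f$ either one-sided derivative may be used, since $\dot r=\dot\sigma=0$ almost everywhere on a level set of $r$. Moreover $\sigma g^2\to0$ at $-\ell$. With $t_0=-|h|$, relations \eqref{polar} and \eqref{square} therefore give
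\begin{equation}\label{first}
\int_{-\ell}^{t_0}\Big(|\dot p-A^Tp|^2+|B^Tp|^2-\mu^2|p|^2\Big)dt\ge f(r(t_0))\,g(t_0)^2.
\end{equation}

\emph{Step 3: the interval $[t_0,0]$.}
Suppose that $h\ge0$. Then $\theta_\mu\ge T$, so $f(r(t_0))\ge\rho_\mu(T)$. On $[t_0,0]$, take $\sigma(t)=\rho_\mu(T+t-t_0)\ge0$. It satisfies $\mathcal R\sigma=-\mu^2-2(\alpha-a)\sigma\le-\mu^2$, and \eqref{square} gives
\[
\int_{t_0}^0\Big(|\dot p-A^Tp|^2-\mu^2|p|^2\Big)dt\ge\rho_\mu(T+h)g(0)^2-\rho_\mu(T)g(t_0)^2.
\]
Adding \eqref{first} proves the claim.

Suppose that $h<0$. The remaining part of $J(p)$ is now $\int_{t_0}^0|\dot p-A^Tp|^2dt$, so we are done if $f(r(t_0))\ge0$. Otherwise $\theta_\mu<T$ and $f(r(t_0))=r(t_0)+c_0<0$. For $t\ge t_0$, take
\[
\sigma=r+c,\qquad c(t)=-\rho_{\mu_0}(\theta_\mu+t-t_0).
\]
The function $c$ increases from $c_0$ and tends to $+\infty$ at time $t_0+T-\theta_\mu\le0$, while $r$ stays bounded. Hence $\sigma$ has a first zero $t_1\in(t_0,0)$. Since $\dot c=P_{\mu_0}(-c)$, equation \eqref{ric} gives
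\[
\mathcal R\sigma=W+2c\sigma-2(\alpha-a)c\le W\qquad\text{on }[t_0,t_1].
\]
For $h<0$ we have $h_+=0$, so the nonnegative term $|B^Tp|^2$ is also integrated over $[t_0,0]$ in $J(p)$. By \eqref{polar} and \eqref{square},
\[
\int_{t_0}^{t_1}\Big(|\dot p-A^Tp|^2+|B^Tp|^2\Big)dt\ge-f(r(t_0))\,g(t_0)^2.
\]
Adding \eqref{first}, and discarding the nonnegative contribution of $[t_1,0]$, we obtain $J(p)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For the upper bound, let $1/\mu=\max\{\beta,V_\alpha(T+h)\}$. Then $\mu\le\mu_0$, and $\theta_\mu\ge T+h$ by \eqref{theta}. Lemmas~\ref{lem:key} and~\ref{lem:dual} provide the required law.

For the lower bound, the scalar pair $A=\alpha$, $B=\pi/T$ has $\gamma_b=\beta$. It remains to approach $V_\alpha(T+h)$ when $T+h>0$. Fix $0<L<T$ such that $D=h+L>0$.

Take a circle of length greater than $T$, with arc-length coordinate $\vartheta$. Choose a finite set $\mathcal P$ that avoids the closed arc $[h,D]$ and cuts the circle into arcs of length at most $d<T$. Let the state space consist of the real trigonometric polynomials of degree at most $N$, with the $L_2$ inner product. In orthonormal coordinates, define
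\[
A=\alpha I-\frac\partial{\partial\vartheta},\qquad B^Tp=b\,\big(p(\vartheta)\big)_{\vartheta\in\mathcal P},\qquad b^2=2\nu\tan\frac{\nu d}2,\qquad\nu=\frac\pi T.
\]
The matrix $A-\alpha I$ is skew-symmetric, so
\[
p^*G(\omega)p=\int\Big(\alpha^2|p|^2+|p'+j\omega p|^2\Big)d\vartheta+b^2\sum_{\vartheta\in\mathcal P}|p(\vartheta)|^2.
\]
On an arc between neighbouring points of $\mathcal P$, with midpoint $\vartheta_0$, put $\sigma=-\nu\tan\nu(\vartheta-\vartheta_0)$. Since $\sigma'+\sigma^2=-\nu^2$,
\[
(\sigma|p|^2)'\le|p'+j\omega p|^2-\nu^2|p|^2.
\]
Integrate and sum over the arcs. As $|\sigma|\le b^2/2$, the result is $G(\omega)\succeq(\alpha^2+\nu^2)I=\beta^{-2}I$. Thus $(A,B)\in\mathcal S(\alpha,\beta)$ for every $N$.

Choose a smooth $\varphi$ of unit norm, supported so close to $0$ that $\varphi(\cdot-t)$ vanishes on $\mathcal P$ for $h\le t\le D$. Its normalized Fourier partial sums $\varphi_N$ converge uniformly. The travelling pulse $\xi(t)=\varphi_N(\cdot-t)$ satisfies
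\[
|\xi|=1,\qquad\dot\xi=(A-\alpha I)\xi,\qquad\delta_N\coloneqq\max_{h\le t\le D}|B^T\xi(t)|\to0.
\]
Let $\eta$ be a worst-case input of unit norm for \eqref{scalar} on $[0,D]$, extended by zero, and apply $w=\eta\xi$. Any law with delay $h$ and finite gain $\gamma$ has $u=0$ before time $h$. Furthermore,
\[
\frac d{dt}\xi^Tx=\alpha\,\xi^Tx+\eta+(B^T\xi)^Tu.
\]
Hence $V_\alpha(D)\le\|x\|+V_\alpha(L)\delta_N\|u\|\le(1+V_\alpha(L)\delta_N)\gamma$. Letting $N\to\infty$ and then $L\to T$ completes the proof.
\end{proof}

\section{Feedback structures}\label{sec:cases}

Theorem~\ref{th:main} allows a dynamic, centralized law with full information. We now consider static laws, noisy measurements and local information in turn.

\subsection{Static state feedback}
Without delay, a single Riccati equation suffices. The level at which to solve it is known in advance.

\begin{prop}\label{prop:static}
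Let $(A,B)\in\mathcal S(\alpha,\beta)$ with $|\alpha|\beta<1$, and let $1/\mu>V_\alpha(T)$. Then
\begin{equation}\label{are}
AR+RA^T+R^2+\mu^2I=BB^T
\end{equation}
has a solution $R\succeq\rho_\mu(T)I\succ0$. The law $u=-B^TR^{-1}x$ is stabilizing and has gain at most $1/\mu$.
\end{prop}

\begin{proof}
By \eqref{theta} we have $\theta_\mu>T>\theta_{\mu_0}$, so $\mu<\mu_0$ and $\rho_\mu(T)>0$. Take $Q=BB^T-\mu^2I$ in \eqref{ham}. An eigenvalue $j\omega$ would make $\mu^2$ an eigenvalue of $G(-\omega)$, which is impossible. Thus \eqref{are} has a symmetric solution with $-(A^T+R)$ Hurwitz. The function $p(t)=e^{(A^T+R)t}p_0$ belongs to $\mathcal H$ and satisfies
\[
\frac d{dt}p^TRp=|\dot p-A^Tp|^2+|B^Tp|^2-\mu^2|p|^2.
\]
Lemma~\ref{lem:key} with $h=0$ gives $p_0^TRp_0=J(p)\ge\rho_\mu(T)|p_0|^2$. With $X=R^{-1}$ and $K=-B^TX$, equation \eqref{are} becomes
\[
X(A+BK)+(A+BK)^TX+I+K^TK+\mu^2X^2=0.
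\]
Therefore $A+BK$ is Hurwitz and $\frac d{dt}x^TXx\le\mu^{-2}|w|^2-|x|^2-|u|^2$.
\end{proof}

In particular, the sharp factor $2$ also applies to the infimum over static, or rational, stabilizing controllers, which is the problem posed in \cite{bpr}.

\subsection{Output feedback}
Output feedback is left open in \cite{bpr}. Suppose that the controller observes only
\[
y=Cx+v,
\]
and let $\gamma_c$ be the bottleneck bound of $(A^T,C^T)$. For $h\ge0$, let $\gout(h)$ be the infimum of the gain from $(w,v)$ to $(x,u)$ over all laws $y\mapsto u$ with delay $h$. The closed loop is required to have a unique solution on every interval $(-\infty,t]$. No relation between $B$ and $C$ is assumed.

\begin{theo}\label{th:out}
Let $|\alpha|\beta<1$, $|\alpha|\beta'<1$ and $h\ge0$. Define $T$ and $T'$ from $\beta$ and $\beta'$ as in Theorem~\ref{th:main}. Over all triples $(A,B,C)$ with $A+A^T\preceq2\alpha I$, $\gamma_b\le\beta$ and $\gamma_c\le\beta'$,
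\[
\sup\gout(h)=V_\alpha(T+T'+h).
\]
Every such triple admits a linear time-invariant law whose gain is at most this value. In particular, if $A+A^T\preceq0$, then
\[
\max\{\gamma_b,\gamma_c\}\le\gout(h)\le2\gamma_b+2\gamma_c+\frac{2h}\pi.
\]
\end{theo}

\begin{proof}
Let $1/\mu=V_\alpha(T+T'+h)$, so that $\theta_\mu=T+T'+h$. Both $\mu^2/\rho_\mu(t)$ and $\rho_\mu(\theta_\mu-t)$ solve $\dot r=P_\mu(r)$ with $r(0)=0$, so they coincide. Apply Proposition~\ref{prop:static} to $(A^T,C^T)$ and invert the solution. This gives $Y\succ0$ with
\begin{equation}\label{Y}
\begin{gathered}
AY+YA^T+I+\mu^2Y^2=YC^TCY,\\
\mu^2Y\preceq\frac{\mu^2}{\rho_\mu(T')}I=\rho_\mu(T+h)I.
\end{gathered}
\end{equation}
Following the classical separation argument \cite{dgkf}, introduce the observer
\begin{equation}\label{obs}
\dot{\tilde x}=(A+\mu^2Y)\tilde x+Bu+YC^T\tilde w,\qquad\tilde w=y-C\tilde x.
\end{equation}
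The error $\varepsilon=x-\tilde x$ satisfies
\begin{equation}\label{sep}
\frac d{dt}\varepsilon^TY^{-1}\varepsilon=|w|^2+|v|^2-|\tilde w|^2-\mu^2\big(|x|^2-|\tilde x|^2\big)-|w-Y^{-1}\varepsilon|^2.
\end{equation}
Regard \eqref{obs} as a plant with the measured disturbance $\tilde w$. By \eqref{Y},
\[
|\dot p-(A+\mu^2Y)^Tp|^2-\mu^2|CYp|^2=|\dot p-A^Tp|^2-\mu^2|p|^2-\mu^2\frac d{dt}p^*Yp.
\]
For this plant, the left-hand side of \eqref{dual} is therefore $J(p)-\mu^2p(0)^*Yp(0)$. It is nonnegative by Lemma~\ref{lem:key} and \eqref{Y}. Lemma~\ref{lem:dual} gives a law $\tilde w\mapsto u$ with delay $h$, for which the causal map $\tilde w\mapsto(\tilde x,u)$ has gain at most $1/\mu$.

The resulting transfer function from $y$ to $u$ is $e^{-sh}\Phi_2(I+C\Phi_1)^{-1}$. By \eqref{leech}, $\Phi_1=O(1/|s|)$ in some right half-plane. The inverse is thus causal, and the loop with the strictly proper plant is well posed. Integrating \eqref{sep} gives, for every $t$,
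\[
\int_{-\infty}^t\!\Big(\mu^2(|x|^2+|u|^2)-|w|^2-|v|^2\Big)\le\int_{-\infty}^t\!\Big(\mu^2(|\tilde x|^2+|u|^2)-|\tilde w|^2\Big)\le0.
\]
This proves the upper bound.

For sharpness, fix $0<L<T$ and $0<L'<T'$, and put $D=L'+h+L$. Use the construction in the proof of Theorem~\ref{th:main} on a circle longer than $T+T'$, with actuators that avoid the arc $[L'+h,D]$. Define $C$ in the same way as $B^T$, with $T'$ in place of $T$ and with points that avoid $[0,L']$. Then $\gamma_b\le\beta$ and $\gamma_c\le\beta'$. For a sufficiently narrow pulse, $B^T\xi\to0$ uniformly on $[L'+h,D]$ and $C\xi\to0$ uniformly on $[0,L']$ as $N\to\infty$.

Apply $w=\eta\xi$ as before, and let $\zeta$ be the response of \eqref{scalar} to $\eta$. Take $v=-\zeta C\xi$ on $[0,L']$ and $v=0$ elsewhere, so that $\|v\|\to0$. The uncontrolled state is $\zeta\xi$. Hence $y=0$ until time $L'$, and $u=0$ until time $L'+h$. The earlier estimate of $\xi^Tx$ gives $\liminf_N\gout(h)\ge V_\alpha(D)$. Now let $L\to T$ and $L'\to T'$.

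Finally, $\gout\ge\gamma_b$ follows by taking $v=0$. For $\gout\ge\gamma_c$, choose any smooth $x$ with compact support and take $w=\dot x-Ax$, $v=-Cx$. Then $y=0$ and $u=0$, and the supremum of $\|x\|/\|(w,v)\|$ is $\gamma_c$ by Plancherel's theorem.
\end{proof}

\subsection{An explicit distributed law}
The laws above need not be sparse, and Example~\ref{ex:chain} shows that the least-squares solution at one frequency can be a poor controller. We now use that solution at all frequencies. It is approximated by a polynomial, windowed in time and delayed.

Suppose that $\gamma_b\le\beta$ and $\|[A\ \ B]\|\le\Lambda$. Note that $\Lambda\beta\ge1$. Let $\mathcal C$ be the Chebyshev polynomial of degree $k=\lceil8\Lambda\beta\rceil$ for the interval $[(3\Lambda\beta)^{-2},1]$, normalized by $\mathcal C(0)=1$. Let $\phi=(\phi_x,\phi_u)$ be the inverse Fourier transform of
\[
\Phi(\omega)=F(\omega)^*G(\omega)^{-1}\Big[I-\mathcal C\Big(\frac{G(\omega)}{(|\omega|+\Lambda)^2}\Big)\Big].
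\]
With $\tau=14\beta$, let $\chi_0(t)=\sqrt{2/\tau}\cos(\pi t/\tau)$ for $|t|\le\tau/2$ and $\chi_0(t)=0$ otherwise. Put $\chi=\chi_0*\chi_0$, and define
\[
\Pi=\sum_{0\le i\le45\Lambda\beta}\frac{(15\beta A)^i}{i!},\qquad\kappa(t)=\chi(t-15\beta)\,\phi_u(t-15\beta)\,\Pi.
\]

\begin{theo}\label{th:local}
If $A+A^T\preceq0$, $\gamma_b\le\beta$ and $\|[A\ \ B]\|\le\Lambda$, then the law
\begin{equation}\label{law}
u(t)=\int_\beta^{29\beta}\kappa(t')\Big(w(t-t')+\frac{x(t-t')}{64\beta}\Big)dt'
\end{equation}
has gain at most $64\beta$. Each $\kappa(t)$ is a polynomial in $A,A^T,B,B^T$ of degree at most $62\Lambda\beta$, with real coefficients that depend only on $t$, $\beta$ and $\Lambda$.
\end{theo}

\begin{proof}
Since $\mathcal C(0)=1$, the lower block of $\Phi$ is $B^T$ times a polynomial of degree $k-1$ in
\[
G=\omega^2I+j\omega(A-A^T)+AA^T+BB^T.
\]
Its scalar coefficients are integrable and conjugate symmetric in $\omega$. The degree of $\kappa(t)$ is thus at most $2k-1+45\Lambda\beta\le62\Lambda\beta$.

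The singular values of $F(\omega)$ lie between $\max\{1/\beta,|\omega|-\Lambda\}$ and $|\omega|+\Lambda$. The spectrum of $G/(|\omega|+\Lambda)^2$ therefore lies in the interval used for $\mathcal C$. There $|\mathcal C|\le2e^{-2k/(3\Lambda\beta)}<0.01$, so
\[
\|F\Phi-I\|\le0.01,\qquad\|\Phi\|\le1.01\beta.
\]
The Fourier transform of $\chi\phi$ is $\tilde\Phi(\omega)=\int\Phi(\omega-\lambda)m(\lambda)\,d\lambda$, where $m=|\hat\chi_0|^2/(2\pi)$ is a probability density with second moment $\pi^2/\tau^2$. Since $\|F(\omega)-F(\omega-\lambda)\|=|\lambda|$,
\[
\|F\tilde\Phi-I\|\le0.01+\frac{1.01\pi}{14}<0.2367,\qquad\|\tilde\Phi\|\le1.01\beta.
\]
Put $h=15\beta$. The first exponent omitted from $\Pi$ is some $i>3\Lambda h\ge45$. Since $\|e^{At}\|\le1$ for $t\ge0$, Taylor's formula gives
\[
\|\Pi-e^{Ah}\|\le\frac{(\Lambda h)^i}{i!}\le\frac1e\Big(\frac e3\Big)^i<0.01.
\]
Define
\[
\Psi(\omega)=\begin{bmatrix}\Psi_x\\\Psi_u\end{bmatrix}=e^{-j\omega h}\tilde\Phi(\omega)\Pi+\begin{bmatrix}\int_0^he^{(A-j\omega I)t}dt\\0\end{bmatrix}.
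\]
Then $\Psi_u=\hat\kappa$, and $\kappa$ is supported in $[\beta,29\beta]$. Moreover $F\Psi=I+E$, where
\[
E=e^{-j\omega h}\big((F\tilde\Phi-I)\Pi+\Pi-e^{Ah}\big).
\]
The estimates above give $\|E\|\le0.2491$ and $\|\Psi\|\le16.0201\beta$.

Let $\epsilon=1/(64\beta)$ and $w'=w+\epsilon x$. The closed loop can be written
\[
\dot x=(A-\epsilon I)x+Bu+w',\qquad u=\kappa*w'.
\]
The map $w'\mapsto(x,u)$ is causal and stable. With $M=j\omega I-A$, its frequency response has the blocks
\[
(M+\epsilon I)^{-1}(M\Psi_x-E)\qquad\text{and}\qquad\Psi_u.
\]
Since $M+M^*\succeq0$, we have $\|(M+\epsilon I)^{-1}M\|\le1$ and $\|(M+\epsilon I)^{-1}\|\le1/\epsilon$. The gain of the map is thus at most $16.0201\beta+0.2491/\epsilon<32\beta$. Closing the loop $w'=w+\epsilon x$ by the small-gain theorem gives $\|w'\|\le2\|w\|$, and the claim follows.
\end{proof}

Suppose that states and inputs are assigned to the nodes of a graph, and that $A$ and $B$ couple only neighbouring nodes. Each actuator in \eqref{law} then uses data from at most $62\Lambda\beta$ links away, or $63\Lambda\beta$ if $w$ is reconstructed as $\dot x-Ax-Bu$. The derivative can be moved onto $\kappa$ by partial integration. All data are at least $\beta$ time units old, so a communication speed of $63\Lambda$ links per unit time suffices. Apart from $\beta$ and $\Lambda$, only the local model enters the design.

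With $\beta=\gamma_b$, the gain is within a factor $64$ of that of a centralized controller with unlimited preview, on every graph. The constant $64$ has not been optimized.

\section{Scope of the results}\label{sec:scope}

\subsection{The remaining parameter values}
The worst case outside the range $|\alpha|\beta<1$ is elementary. If $\alpha\beta\le-1$, then $u=0$ has gain at most $1/|\alpha|$, and the pair $A=\alpha$, $B=0$ shows that this is the worst case. If $\alpha\beta\ge1$, the same pair belongs to $\mathcal S(\alpha,\beta)$ and is not stabilizable. The supremum in Theorem~\ref{th:main} is thus known for all $\alpha$, $\beta$ and $h$.

\subsection{Stability cannot replace passivity}
For $0<\epsilon\le1$, consider
\[
A=\begin{bmatrix}1&\epsilon\\-4/\epsilon&-3\end{bmatrix},\qquad B=\begin{bmatrix}0\\5/\epsilon\end{bmatrix}.
\]
Both eigenvalues of $A$ equal $-1$. The first entry of $(j\omega I-A)^*p$ is $d=-(1+j\omega)p_1+4p_2/\epsilon$. Hence
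\[
|p|^2\le2|d|^2+33|p_2|^2/\epsilon^2\le2p^*G(\omega)p,
\]
and $\gamma_b\le\sqrt2$. On the other hand, Lemma~\ref{lem:dual} with $p(t)=(e^t,0)$ gives $\gopt(0)\ge1/\epsilon$. Every Hurwitz matrix is dissipative in some norm, so the example also shows why the norm must be that of the cost.

\subsection{The single-frequency law}
Theorem~1 of \cite{bpr} has two hypotheses: the closed loop is stable, and its gain peaks at the design frequency. In Section~4.3 of the March 2019 version it is stated that the second is automatic when the design frequency maximizes \eqref{gb}. Example~\ref{ex:chain} shows that it has to be checked separately. The theorem itself is unaffected.

\section{Comparison to other results}\label{sec:comp}

\subsection{Comparison to closed-form optimal control}
The results in \cite{bpr,lr,relax,pates} give exactly optimal and very simple controllers, and they remain preferable where they apply. They rely on symmetry, on a restricted set of network elements, or on a test that must be made for each plant. The estimate in \cite{vladu} depends on the distance from symmetry. Corollary~\ref{cor:passive} holds uniformly over all dissipative matrices $A$, including skew-symmetric ones, and over all choices of actuators.

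\subsection{Comparison to resolvent conditions}
For conservative systems, a uniform Hautus inequality is equivalent to exact controllability \cite{bz,miller05}. In our notation, Miller's sufficient control time is any time larger than $\pi\gamma_b$ \cite{miller05,miller12}. This is the same length that appears here as an equivalent dead time. For contraction semigroups, \cite[Thm.~3.2]{chill} bounds the closed-loop resolvent under the fixed law $u=-B^Tx$ by a multiple of $\gamma_b^2$ when $\gamma_b\ge1$. Theorem~\ref{th:main} concerns the best law, and its bound for passive systems is linear in $\gamma_b$, independent of $\|B\|$ and sharp.

The closest precedents for Lemma~\ref{lem:key} are the semigroup estimates of Wei \cite{wei} and of Helffer and Sj\"ostrand \cite{hs}. They apply Plancherel's theorem to scalar multiples of a free trajectory, and \cite{hs} optimizes the multiplier through a scalar Riccati equation. We apply this idea to arbitrary adjoint trajectories. The forcing and the actuators then produce an unknown potential $W$, and the function $f$ in \eqref{f} handles all such potentials at once.

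\subsection{Comparison to delay and preview control}
Solvability conditions for a given plant with preview or dead time are available in \cite{kojima,tadmor,mirkin}. Saturation of $H_\infty$ performance at a finite lag is studied in \cite{mm}, and convergence to the noncausal value in discrete time is proved in \cite{liu}. These works cover more general plants than ours. What Theorems~\ref{th:main} and~\ref{th:out} add is the exact worst case over a class of plants of unbounded order, for each value of the delay.

\subsection{Comparison to localized control}
Near-optimal local controllers for quadratic costs are obtained in \cite{shin,zhou} under growth conditions on the graph. Theorem~\ref{th:local} gives a cruder approximation ratio, but for the $H_\infty$ norm, on arbitrary graphs and with an absolute constant. Its ingredients are known. They are Chebyshev approximation of an inverse \cite{demko}, and design through closed-loop maps that satisfy the plant equation up to a small residual \cite{matni}. Passivity ensures that delaying these maps does not amplify the residual.

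\section{Conclusions and future work}
For systems with $A+A^T\preceq0$, the bottleneck frequency determines the optimal $H_\infty$ performance within a factor $2$ under state feedback. The two bottlenecks of actuation and sensing determine it within a factor $4$ under output feedback. Both factors are sharp, and a delay $h$ adds $2h/\pi$ to the worst case. An explicit distributed state feedback law comes within an absolute constant of the same bound.

The worst-case factor is $1$ for symmetric negative definite $A$ and $2$ for skew-symmetric $A$. Its value when the numerical range of $A$ lies in a given sector is not known to us. We also leave open whether the communication radius in Theorem~\ref{th:local} is of the right order, and whether a comparable result holds for nonlinear passive systems.

\end{document}
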